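# Worst-Case Stability Thresholds for Opinion Dynamics with Hawkes Posting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SLANT model of opinion dynamics, users post at random times, and each post shifts the opinions of the author's followers. The published stability conditions see the posting process only through its mean rates. How much can mean rates guarantee when users post in bursts?

In this paper, we study convergence in distribution under Gaussian sentiments. We answer the question up to absolute constants for every connected undirected network with nonnegative weights. The worst case is taken over Hawkes parameters and over rescalings that keep the products of weights and rates fixed. Let $M$ be the influence matrix normalized by the rates. The forgetting rate needed for stability is

- the spectral radius of $M$ for Poisson users,
- between $0.29$ and $1$ times the Frobenius norm of $M$ for self-exciting users,
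- within a factor $6$ of the value of an explicit convex program, and at most half the nuclear norm of $M$, for mutually exciting users.

With $n$ users, the last two thresholds exceed the first by worst-case factors $\Theta(\sqrt n)$ and, for even $n$, exactly $n/2$. Among these networks, the spectral radius remains the threshold for general Hawkes posting if and only if $M$ has exactly one positive eigenvalue.

## 1 Introduction

People post on social media in bursts, and their bursts often coincide. The SLANT model of De, Valera, Ganguly, Bhattacharya and Gomez-Rodriguez [1] captures this by driving a linear opinion process with a Hawkes process. Let $A$ be the influence matrix, $\Lambda$ the diagonal matrix of mean posting rates, and $\omega$ the rate at which influence is forgotten. For Poisson posting, De et al. show that mean opinions converge if all eigenvalues of $A\Lambda$ have real part below $\omega$. For self-exciting posting they state a condition of the same kind. They give no condition for mutual excitation.

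In this paper, we determine how far a condition based on $A\Lambda$ can go. We work with the threshold $\gamma$ such that opinions converge in distribution for $\omega>\gamma$ and diverge exponentially for $\omega<\gamma$. Writing $M=\Lambda^{1/2}A\Lambda^{1/2}$, we obtain:

**I. Upper bounds for all networks, including directed and signed ones.** For every stationary ergodic posting process, $\gamma$ is at most half the nuclear norm of $M$. If users post independently, $\gamma$ is also at most the Frobenius norm of $M$, however bursty each user is.

**II. Matching lower bounds on every connected undirected network with nonnegative weights.** Allowing rescalings that preserve $M$, we find the worst-case threshold up to an absolute constant, both for self-excitation and for mutual excitation.

**III. An exact description of when timing cannot hurt.** In the setting of II, the spectral condition survives all Hawkes processes if and only if $A$ has exactly one positive eigenvalue.

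In particular, the steady-state theorem of [1] for self-exciting users fails as stated, and no constant safety factor in the spectral condition repairs it. Section 4 gives a counterexample with four users. The Poisson formulas of [1] are unaffected.

**Related work.** That a Lyapunov exponent governs a random affine recursion is classical [2, 3]. The difficulty is to bound it; Sturman and Thiffeault [4] do so for i.i.d. products of two shears. For epidemics on temporal networks, Ogura and Preciado [5] give sufficient stability conditions when edges switch on and off independently, driven by finite Markov chains. Speidel et al. [6] give evidence that temporal variation promotes spreading. Our upper bounds need no Markov structure and no bound on the size of bursts.

The closest result to III is due to Delmas, Dronnier and Zitt [7]. They prove that $w\mapsto\rho(K\operatorname{diag}w)$ is concave when $K$ is nonnegative, diagonally symmetrizable and has one positive eigenvalue. This corresponds to the "if" direction for infinitely slow fluctuations. We allow arbitrary timing and prove a converse.

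We borrow three ideas: Carleman's resolvent inequality [8], the scaling of nearly critical Hawkes processes [9], and the averaging of Perron roots under slow variation that underlies dispersal-induced growth [10].

## 2 Model

In this section, we recall the model and define its stability threshold. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm (the sum of the singular values).

**Message times.** There are $n\ge2$ users, and message $i$ is posted by user $v_i$ at time $t_i$. A *posting process* is a stationary ergodic point process of such messages, with no ties and with finite mean rates $r_v>0$. Put $\Lambda=\operatorname{diag}(r)$, and let $N_v(t)$ count the messages of $v$ in $[0,t)$.

The main example is the stationary Hawkes process with intensities
$$\lambda_u(t)=\mu_u+\sum_{t_i<t}B_{uv_i}e^{-\nu(t-t_i)},\qquad \mu\ge0,\quad B\ge0,\quad\rho(B)<\nu .$$
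Its rates are $r=(I-B/\nu)^{-1}\mu$. It is Poisson if $B=0$. We call it *self-exciting* if $B$ is diagonal, in which case users post independently.

**Opinions.** Let $A_{uv}\in\mathbb R$ be the influence of $v$ on $u$, and let $a_v=Ae_v$. No user follows herself, so $A_{vv}=0$ throughout. Given $\alpha\in\mathbb R^n$ and $\omega>0$, the opinions and sentiments are
$$x(t)=\alpha+\sum_{0\le t_i<t}e^{-\omega(t-t_i)}a_{v_i}m_i,\qquad m_i=x_{v_i}(t_i)+\sigma_{v_i}z_i .$$
Here $\sigma_v>0$, and the $z_i$ are independent standard Gaussians, independent of the posting process. The matrix $M=\Lambda^{1/2}A\Lambda^{1/2}$ is similar to $A\Lambda$.

### 2.1 The stability threshold

Let $J_v=I+a_ve_v^\top$, which has determinant one. Let $P(s,t)$ be the product of the $J_{v_i}$ over the messages in $[s,t)$, with later messages on the left. Then $\log\|P(s,t)\|$ is subadditive, nonnegative, and at most a constant times the number of messages. By Kingman's theorem [2], there is a constant $\gamma\ge0$ such that, almost surely,
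$$\gamma=\lim_{t\to\infty}\frac{\log\|P(0,t)\|}t=\lim_{t\to\infty}\frac{\log\|P(-t,0)\|}t=\lim_{t\to\infty}\frac{\mathbb E\log\|P(0,t)\|}t .$$
This constant separates convergence from divergence (proven in Appendix A):

**Proposition 1.** *If $\omega>\gamma$, then $x(t)$ converges in distribution. If $\omega<\gamma$, then $\mathbb P(|x(t)|\le e^{ct})\to0$ for every $c<\gamma-\omega$. Both statements also hold for a Hawkes process started from an empty history, as in [1].*

## 3 Stability conditions

Our aim is to bound $\gamma$ using $M$ alone. We first give sufficient conditions for stability and then show how little they can be improved.

### 3.1 Upper bounds

Define
$$\tau(M)=\inf\Big\{\sum_vc_v:\ c_v>0,\ \ c_uc_v\ge M_{uv}^2\ \text{ for all }u,v\Big\},$$
which is a convex program in the variables $\log c_v$. We have the following bounds (proven in Appendix B):

**Theorem 2.** *Let $A$ be any real matrix with zero diagonal.*

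1. *If posting is Poisson and $A\ge0$ entrywise, then $\gamma\le\rho(M)$.*
2. *If the users' posting processes are pairwise independent, then $\gamma\le\|M\|_F$.*
3. *For every posting process, $\gamma\le\min\{\tfrac12\|M\|_*,\ \tau(M)\}$.*

Part 1 is essentially the Poisson condition of [1]. Parts 2 and 3 cover self-exciting and general Hawkes processes, uniformly in how close they are to criticality.

For symmetric $A$, the quantities $\rho(M)$, $\|M\|_F$ and $\|M\|_*$ are the $\ell_\infty$, $\ell_2$ and $\ell_1$ norms of the spectrum of $A\Lambda$. Since the trace is zero, $\frac12\|M\|_*$ is then the sum of the positive eigenvalues.

### 3.2 Lower bounds

Fix $A$ and $r$. For $L\ge1$, the model with weights $A/L$ and rates $Lr$ has the same matrices $A\Lambda$ and $M$, so a condition based on them must cover every $L$. Let $\gamma_{\rm P}$, $\gamma_{\rm S}$ and $\gamma_{\rm H}$ be the suprema of $\gamma$ over $L\ge1$ and over the Poisson, self-exciting and general Hawkes processes, respectively, with rates $Lr$. By Proposition 1, all models in a class converge when $\omega$ is above its supremum, and some model diverges when $\omega$ is below it.

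Call $A$ a *connected undirected network* if it is symmetric, nonnegative and irreducible. Our main result holds for each such network (proven in Appendix D):

**Theorem 3.** *For every connected undirected network and all positive rates,*
$$\gamma_{\rm P}=\rho(M),\qquad \frac{\sqrt\pi}{6}\|M\|_F\le\gamma_{\rm S}\le\|M\|_F,\qquad \frac16\tau(M)\le\gamma_{\rm H}\le\tau(M).$$

Under Poisson posting, distant parts of a network amplify opinions at the same time, and the fastest part sets the pace. Under bursty posting they can take turns, so that their gains compound. Independent users exploit this partly, and mutually exciting groups exploit it more fully.

We can say exactly which networks are immune (proven in Appendix E):

**Theorem 4.** *For a connected undirected network and any positive rates, $\gamma_{\rm H}=\rho(M)$ if and only if $A$ has exactly one positive eigenvalue. In that case $\gamma\le\rho(M)$ for every posting process with these rates.*

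By Smith's theorem [11], the connected unweighted graphs with exactly one positive eigenvalue are the complete multipartite graphs.

## 4 Examples

**Four users.** Take a path with edge weights $1,\,0.2,\,1$ and unit rates. Then $\rho(M)=(0.2+\sqrt{4.04})/2<1.11$. Let one end user be self-exciting and the others Poisson. Lemma 7 in Appendix C, with $G$ exponential of mean one, gives
$$\gamma_{\rm S}\ge\mathbb E\max\{\sqrt G,1\}=1+\int_1^\infty e^{-s^2}ds>1.13 .$$
So for $\omega=1.12$ there is a self-exciting model with $\rho(M)<\omega<\gamma$.

Start this model from an empty history, with $\alpha>0$. Its mean intensities never exceed the stationary rates. Hence the transition matrix of the forecasting equation in [1, Section 3.1] lies entrywise between $0$ and $e^{(A\Lambda-\omega I)t}$, and it decays exponentially. The steady-state theorem there then asserts that the mean opinion has a finite limit.

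However, by (1) and (2) in Appendix A, the mean of $x(t)$ given the posting process is at least $e^{-\omega t}P(0,t)\alpha$. This vector is nonnegative, and its norm tends to infinity almost surely. Fatou's lemma rules out a finite limit. The step that fails in [1] is the factorization $\mathbb E[x_v\lambda_v]=\mathbb E[x_v]\,\mathbb E[\lambda_v]$: on a network with a cycle, a user's posts return to her through her neighbors.

**Sparse networks.** Take any connected unweighted graph with maximum degree $\Delta$ and unit rates. Then $\rho(M)\le\Delta$ and $\|M\|_F\ge\sqrt n$. Summing $c_u+c_v\ge2$ over the edges gives $\tau(M)\ge n/\Delta$. By Theorem 3,
$$\gamma_{\rm S}/\rho(M)\ge0.29\sqrt n/\Delta,\qquad\gamma_{\rm H}/\rho(M)\ge n/(6\Delta^2).$$

**Complete networks.** With equal weights and rates, $\rho(M)/\|M\|_F=\sqrt{1-1/n}$. Since $\gamma_{\rm P}=\rho(M)$, the constant $1$ in Theorem 2(2) is optimal.

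**Extremal networks.** The largest possible gaps are as follows (proven in Appendix F):

**Theorem 5.** *Over all nonnegative irreducible $A$ on $n$ users, directed or not, and all positive rates,*
$$\frac{\sqrt\pi}6\sqrt{n-1}\le\sup\frac{\gamma_{\rm S}}{\rho(M)}\le\sqrt n,\qquad\Big\lfloor\frac n2\Big\rfloor\le\sup\frac{\gamma_{\rm H}}{\rho(M)}\le\frac n2 .$$
*The lower bounds hold already for weighted undirected paths. The constant $\frac12$ in Theorem 2(3) is optimal.*

**Fixed weights.** The growth with the size of the network does not depend on rescaling the weights (proven in Appendix G):

**Theorem 6.** *Let a connected undirected network have $m\ge1$ vertex-disjoint edges of weight at least $a>0$. Keep $A$ fixed and all mean rates equal to one. Then the supremum of $\gamma$ is at least $m\operatorname{arsinh}(a/2)$ over Hawkes processes, and at least $\frac1{26}\sqrt m\operatorname{arsinh}(a/2)$ over self-exciting ones.*

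## 5 Conclusions

On connected undirected networks with nonnegative weights, we have determined up to absolute constants what the matrix $A\Lambda$ can guarantee about stability. We have also found exactly when its spectral radius is enough for all Hawkes processes.

The results have two limits of scope. The lower bounds for bursty posting use nearly critical Hawkes processes, and we have not quantified the gap at a fixed distance from criticality. The upper bounds give convergence in distribution and make no claim about moments. It also remains open to find the best constants in Theorem 3 and its analogue for individual directed networks.

## References

[1] A. De, I. Valera, N. Ganguly, S. Bhattacharya, M. Gomez-Rodriguez. Learning and forecasting opinion dynamics in social networks. NIPS 2016. arXiv:1506.05474.

[2] J. F. C. Kingman. Subadditive ergodic theory. *Ann. Probab.*, 1973.

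[3] P. Bougerol, N. Picard. Strict stationarity of generalized autoregressive processes. *Ann. Probab.*, 1992.

[4] R. Sturman, J.-L. Thiffeault. Lyapunov exponents for the random product of two shears. arXiv:1706.03398.

[5] M. Ogura, V. M. Preciado. Stability of spreading processes over time-varying large-scale networks. arXiv:1507.07017.

[6] L. Speidel, K. Klemm, V. M. Eguíluz, N. Masuda. Temporal interactions facilitate endemicity in the susceptible-infected-susceptible epidemic model. arXiv:1602.00859.

[7] J.-F. Delmas, D. Dronnier, P.-A. Zitt. Effective reproduction number: convexity, invariance and cordons sanitaires. arXiv:2110.12693.

[8] T. Carleman. Zur Theorie der linearen Integralgleichungen. *Math. Z.*, 1921.

[9] T. Jaisson, M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. *Ann. Appl. Probab.*, 2015.

[10] G. Katriel. Dispersal-induced growth in a time-periodic environment. *J. Math. Biol.*, 2022.

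[11] J. H. Smith. Some properties of the spectrum of a graph. In *Combinatorial Structures and Their Applications*, 1970.

[12] A. G. Hawkes, D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 1974.

## A Proof of Proposition 1

Number the messages in $[0,t)$ in order as $1,\dots,N$, and put $P_i=J_{v_N}\cdots J_{v_{i+1}}$, with $P_N=I$. Telescoping gives
$$P(0,t)=I+\sum_{i=1}^NP_i\,a_{v_i}e_{v_i}^\top. \tag{1}$$
The vector $y=x-\alpha$ decays at rate $\omega$ between messages. Message $i$ maps it to $J_{v_i}y+a_{v_i}(\alpha_{v_i}+\sigma_{v_i}z_i)$. Hence
$$x(t)=\alpha+\sum_{i=1}^Ne^{-\omega(t-t_i)}P_i\,a_{v_i}(\alpha_{v_i}+\sigma_{v_i}z_i). \tag{2}$$

Let $\omega>\gamma$. By stationarity, (2) has the law of the corresponding sum at time $0$ over the messages in $[-t,0)$. Number these messages backwards. Almost surely, $|t_i|/i$ has a positive finite limit, $z_i=O(i)$, and the matrix product in term $i$ has norm $e^{(\gamma+o(1))|t_i|}$. The sum therefore converges absolutely as $t\to\infty$.

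Let $\omega<\gamma$. By (1), some $i$ satisfies $|P_ia_{v_i}|\ge(\|P(0,t)\|-1)/N$. Given the posting process, the component of $x(t)$ along this vector is Gaussian. By (2), its standard deviation is at least
$$s_t=(\min_v\sigma_v)\,e^{-\omega t}(\|P(0,t)\|-1)/N=e^{(\gamma-\omega+o(1))t}.$$
The conditional probability that $|x(t)|\le e^{ct}$ is thus at most $e^{ct}/s_t$, which tends to zero almost surely. Bounded convergence gives the claim.

Finally, by the cluster representation [12], a Hawkes process with empty history is obtained from the stationary one by deleting the clusters that began before time $0$. Only finitely many messages after time $0$ are deleted, because the difference of the mean intensities decays exponentially. The $J_v$ are invertible, so the exponent is unchanged and the divergence argument applies as written. For convergence, give shared messages the same $z_i$. After a finite random time $s$, the two opinion vectors differ by $e^{-\omega(t-s)}P(s,t)w$ for a fixed random vector $w$. This tends to zero when $\omega>\gamma$. ∎

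## B Proof of Theorem 2

**Part 1.** For Poisson posting, $\mathbb EP(0,t)=e^{tA\Lambda}$. Since $P(0,t)\ge0$, its norm is at most the sum of its entries. Jensen's inequality gives
$$\mathbb E\log\|P(0,t)\|\le\log(\mathbf 1^\top e^{tA\Lambda}\mathbf 1)\le t\rho(M)+o(t).$$

**Part 2.** We use a form of Carleman's inequality: if $K$ is a strictly triangular $N\times N$ matrix, then
$$\|(I-K)^{-1}\|\le\exp\big(\tfrac12+\tfrac12\|K\|_F^2\big). \tag{3}$$
Indeed, the singular values $s_1\ge\dots\ge s_N$ of $I-K$ have product $1$, and their squares sum to $N+\|K\|_F^2$. Using $s\le e^{(s^2-1)/2}$,
$$s_N^{-1}=\prod_{i<N}s_i\le\exp\Big(\tfrac12\sum_{i<N}(s_i^2-1)\Big)\le\exp\big(\tfrac12+\tfrac12\|K\|_F^2\big).$$

We apply (3) to a matrix indexed by the $N$ messages in $[0,T)$. Fix $\theta>0$ and set
$$K_{ij}=A_{v_iv_j}\,e^{-\theta(t_i-t_j)}\,\mathbf 1\{j<i\}.$$
Expanding the product $P(0,T)$ over increasing sequences of messages gives
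$$P(0,T)=I+\sum_{j\le i}e^{\theta(t_i-t_j)}\,[(I-K)^{-1}]_{ij}\;a_{v_i}e_{v_j}^\top .$$
By (3),
$$\log\|P(0,T)\|\le\log(1+\|A\|N^2)+\theta T+\tfrac12+\tfrac12\|K\|_F^2 .$$
The first term has expectation at most $2\log(1+\|A\|^{1/2}\,\mathbb EN)=O(\log T)$. Since $A_{vv}=0$, only pairs of messages by different users contribute to $K$. Pairwise independence therefore gives
$$\mathbb E\|K\|_F^2=\sum_{u\ne v}A_{uv}^2r_ur_v\int_0^T\!\!\int_0^te^{-2\theta(t-s)}\,ds\,dt\le\frac{T\|M\|_F^2}{2\theta}.$$
Hence $\gamma\le\theta+\|M\|_F^2/(4\theta)$. The infimum over $\theta>0$ is $\|M\|_F$.

**Part 3, nuclear norm.** Take a singular value decomposition $M=U\Sigma V^\top$. Put $X=\Sigma^{1/2}U^\top\Lambda^{-1/2}$ and $Y=\Sigma^{1/2}V^\top\Lambda^{-1/2}$, with columns $p_v$ and $q_v$. Then $A=X^\top Y$, and
$$p_v^\top q_v=A_{vv}=0,\qquad\sum_vr_v|p_v|^2=\sum_vr_v|q_v|^2=\|M\|_* .$$
Moreover, $a_v=X^\top q_v$ and $J_vX^\top=X^\top(I+q_vp_v^\top)$. By orthogonality, $I+q_vp_v^\top$ is a shear of size $s=|p_v||q_v|$. Its norm is $(s+\sqrt{s^2+4})/2=e^{\operatorname{arsinh}(s/2)}\le e^{s/2}$. Thus every term in (1) satisfies
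$$|P_ia_{v_i}|\le\|X\|\,\|Y\|\exp\Big(\tfrac12\sum_vN_v(t)\,|p_v||q_v|\Big).$$
Since $N_v(t)/t\to r_v$, we get $\gamma\le\frac12\sum_vr_v|p_v||q_v|$. By Cauchy–Schwarz, this is at most $\frac12\|M\|_*$.

**Part 3, convex program.** Let $c$ be feasible and put $w_v=\sqrt{c_v/r_v}$, so that $|A_{uv}|\le w_uw_v$. For the norm $\max_u|x_u|/w_u$, the operator norm of $J_v$ is at most $1+w_v^2$. All norms give the same exponent, so $\gamma\le\sum_vr_v\log(1+w_v^2)\le\sum_vc_v$. ∎

## C Auxiliary results

A *burst pattern* is a random diagonal matrix $W$ of the following form. Choose a set of *leaders*, possibly empty. Each leader $u$ has $W_u=G_u$, where the $G_u$ are independent Gamma variables with mean one and shapes $k_u>0$. Every other user $v$ has
$$W_v=1-d_v+d_vG_{\ell(v)}$$
for some $d_v\in[0,1]$ and some leader $\ell(v)$. If $d_v=0$, no leader is needed. Unless stated otherwise, $d_v=0$.

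**Lemma 7.** *Let $A\ge0$ be irreducible and let $W$ be a burst pattern. For large $L$ there are Hawkes processes with rates $Lr$ whose exponents $\gamma_L$, for the weights $A/L$, satisfy*
$$\liminf_{L\to\infty}\gamma_L\ge\mathbb E\,\rho(MW).$$
*They are self-exciting if $d_v=0$ for all non-leaders, and Poisson if there are no leaders.*

**Proof.** *Construction.* Take $\nu=1$. For a leader $u$, set
$$\mu_u=k_u/2,\qquad B_{uu}=1-\eta_u,\qquad\eta_u=k_u/(2Lr_u).$$
For any other user $v$, set $\mu_v=(1-d_v)Lr_v$ and $B_{v\ell(v)}=d_vr_v/r_{\ell(v)}$. All remaining entries of $B$ are zero. For large $L$ we have $B\ge0$ and $\rho(B)<1$, and the rates are $Lr$.

*The stationary intensities.* Fix a leader, drop its subscript, and write $b=1-\eta$. Its stationary intensity has finite moments $h_j=\mathbb E\lambda^j$, because the cluster sizes in [12] have moments of all orders. Its generator is
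$$f\mapsto(\mu-\lambda)f'(\lambda)+\lambda\big(f(\lambda+b)-f(\lambda)\big).$$
Stationarity applied to $f=\lambda^j$ gives
$$j\eta\,h_j=\Big(j\mu+\binom j2b^2\Big)h_{j-1}+\sum_{i=3}^j\binom jib^i\,h_{j+1-i}.$$
By induction, $(2\eta)^jh_j\to k(k+1)\cdots(k+j-1)$. These moments determine the Gamma law of shape $k$ and scale one. Hence $\lambda_u(0)/(Lr_u)$ converges in law to $G_u$.

The leaders are independent, and a non-leader with $\ell(v)=u$ has $\lambda_v=\mu_v+B_{vu}(\lambda_u-\mu_u)/B_{uu}$. Therefore $(\lambda_v(0)/L)_v$ converges jointly in law to $(r_vW_v)_v$.

*The intensities barely move.* The martingale $\tilde N_v(t)=N_v(t)-\int_0^t\lambda_v$ has variance $Lr_vt$. For a leader,
$$d\lambda_u=(\mu_u-\eta_u\lambda_u)\,dt+B_{uu}\,d\tilde N_u,$$
and the drift has mean absolute value at most $2\mu_u=k_u$. So for leaders, and hence for all users,
$$\mathbb E|\lambda_v(t)-\lambda_v(0)|\le C(t+\sqrt{Lt}), \tag{4}$$
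with $C$ independent of $L$ and $t$. It follows that $(N_v(t)-t\lambda_v(0))/L\to0$ in mean for each fixed $t$.

*The exponent.* All factors of $P$ are entrywise at least $I$. Thus $\log P(s,t)_{11}$ is nonnegative and superadditive, and stationarity gives, for every $T>0$,
$$\gamma_L\ge T^{-1}\,\mathbb E\log P(0,T)_{11}. \tag{5}$$
Take $T=j\delta$ and cut $[0,T)$ into $j$ intervals of length $\delta$. If $c$ is the vector of message counts in one interval, the product over that interval is entrywise at least $I+A\operatorname{diag}(c)/L$. These $j$ matrices converge jointly in law to $j$ copies of the same random matrix $I+\delta A\Lambda W$. By Fatou's lemma,
$$\liminf_L\gamma_L\ge\frac1{j\delta}\,\mathbb E\log\big[(I+\delta A\Lambda W)^j\big]_{11}.$$
This matrix is almost surely primitive, with Perron root $1+\delta\rho(MW)$. Letting $j\to\infty$ and using Fatou's lemma again gives the lower bound $\delta^{-1}\mathbb E\log(1+\delta\rho(MW))$. Monotone convergence as $\delta\downarrow0$ finishes the proof. ∎

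Write $M[S]$ for the principal submatrix on a set $S$ of users.

**Lemma 8.** *If $A\ge0$ is irreducible and $S_1,\dots,S_m$ are disjoint nonempty sets of users, then $\gamma_{\rm H}\ge\sum_j\rho(M[S_j])$.*

**Proof.** Choose a leader of shape $k$ in each $S_j$, with variable $G_j$. Attach the other members of $S_j$ to it with $d_v=1$. Then $\rho(MW)\ge\max_jZ_j$, where $Z_j=G_j\,\rho(M[S_j])$. We have
$$\max_jZ_j\ge\sum_jZ_j-\sum_{i<j}\sqrt{Z_iZ_j},\qquad\mathbb E\sqrt{G_j}=\sqrt k\,\frac{\Gamma(k+1/2)}{\Gamma(k+1)}\xrightarrow[k\to0]{}0. \tag{6}$$
Take expectations, use independence and Lemma 7, and let $k\to0$. ∎

## D Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bounds, we use that the spectral radius of a symmetric matrix is at least the Euclidean norm of any of its rows.

**I. Poisson posting.** Lemma 7 with no leaders gives $\gamma_{\rm P}\ge\rho(M)$.

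**II. Self-excitation.** Averaging over a uniformly random set of users shows that some set $S$ satisfies
$$D:=\sum_{u\in S}D_u\ge\tfrac14\|M\|_F^2,\qquad\text{where } D_u=\sum_{v\notin S}M_{uv}^2 .$$
Make each $u\in S$ with $D_u>0$ a leader of shape $k_u=D_u/D$. All other users have $W_v=1$.

Put $g_u=k_uG_u$. Row $u$ of $W^{1/2}MW^{1/2}$ has squared norm at least $G_uD_u=Dg_u$, so
$$\rho(MW)\ge\sqrt D\,\max_u\sqrt{g_u}.$$
The $g_u$ are independent Gamma variables of scale one whose shapes sum to one. Hence $g=\sum_ug_u$ is exponential of mean one and is independent of the proportions $\beta_u=g_u/g$. In particular,
$$\mathbb E\beta_u^{3/2}=\frac{\mathbb Eg_u^{3/2}}{\mathbb Eg^{3/2}}=\frac{k_u\,\Gamma(k_u+3/2)}{\Gamma(k_u+1)\,\Gamma(5/2)}\ge\frac23k_u,$$
because $\Gamma(s+1/2)/\Gamma(s)$ increases with $s$. Since $\max_u\sqrt{\beta_u}\ge\sum_u\beta_u^{3/2}$ and $\mathbb E\sqrt g=\sqrt\pi/2$, Lemma 7 gives
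$$\gamma_{\rm S}\ge\sqrt D\cdot\frac{\sqrt\pi}2\cdot\frac23\ge\frac{\sqrt\pi}6\|M\|_F .$$

**III. Mutual excitation.** With $c_v=e^{y_v}$, the program for $\tau(M)$ minimizes $\sum_ve^{y_v}$ subject to the linear constraints $y_u+y_v\ge2\log M_{uv}$ on the edges. Every user lies on an edge, so the feasible sublevel sets are compact and a minimizer $c$ exists. The Karush–Kuhn–Tucker conditions give edge weights $f_{uv}\ge0$ such that
$$\sum_vf_{uv}=c_u\ \text{ for every }u,\qquad f_{uv}>0\ \Longrightarrow\ M_{uv}^2=c_uc_v .$$
The total $f$-weight of the edges is $\tau(M)/2$.

Choose such an $f$ with minimal support. The vectors $e_u+e_v$ over its support are linearly independent, since moving along a dependence would remove an edge. Each component of the support therefore has at most as many edges as vertices, so it has at most one cycle. Such a graph has a proper $3$-coloring and an orientation in which every out-degree is at most one.

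Group the edges by the color of their heads. Each group is a union of vertex-disjoint stars centered at the heads, because a tail has a different color and only one outgoing edge. One of the three groups has $f$-weight at least $\tau(M)/6$. A star in this group, with center $u$ and leaf set $R$, satisfies
$$\rho\big(M[\{u\}\cup R]\big)\ge\Big(\sum_{v\in R}M_{uv}^2\Big)^{1/2}=\Big(c_u\sum_{v\in R}c_v\Big)^{1/2}\ge\sum_{v\in R}f_{uv}.$$
Lemma 8 now gives $\gamma_{\rm H}\ge\tau(M)/6$. ∎

## E Proof of Theorem 4

By Sylvester's law of inertia, $A$ and $M$ have the same number of positive eigenvalues. If this number is one, then $\frac12\|M\|_*=\rho(M)$. Theorem 2(3) gives $\gamma\le\rho(M)$ for every posting process, and $\gamma_{\rm H}\ge\gamma_{\rm P}=\rho(M)$.

Otherwise, let $\varphi>0$ be the unit Perron vector of $M$. Let $\psi\perp\varphi$ be a unit eigenvector with eigenvalue $\xi>0$. The ratios $\psi_v/\varphi_v$ are not all equal, so we can choose $p$ and $q>0$ such that
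$$d_v=p+q\,\psi_v/\varphi_v$$
has minimum $0$ and maximum $1$. Take a user with $d_v=1$ as the only leader, with shape one and variable $G$. Attach every other user to it with coefficient $d_v$.

With $s=G-1$, we have $W=I+s\operatorname{diag}(d)$, and so
$$W\varphi=(1+sp)\varphi+sq\,\psi,\qquad\varphi^\top W\varphi=1+sp>0 .$$
The Rayleigh quotient of $W^{1/2}MW^{1/2}$ at $W^{1/2}\varphi$ gives
$$\rho(MW)\ge\frac{(W\varphi)^\top M(W\varphi)}{\varphi^\top W\varphi}=\rho(M)(1+sp)+\frac{\xi q^2s^2}{1+sp}.$$
Since $\mathbb Es=0$ and the last term is almost surely positive, Lemma 7 yields $\gamma_{\rm H}>\rho(M)$. ∎

## F Proof of Theorem 5

Let $\varphi$ and $\chi$ be positive right and left Perron vectors of $M$. Put $D=\operatorname{diag}(\sqrt{\chi_v/\varphi_v})$ and $M'=DMD^{-1}$. The positive vector $(\sqrt{\chi_v\varphi_v})_v$ is an eigenvector of both $M'$ and $M'^\top$, with eigenvalue $\rho(M)$. It is therefore a Perron vector of $M'^\top M'$, and $\|M'\|=\rho(M)$.

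Replacing $A$ by $DAD^{-1}$ conjugates every $J_v$ by $D$ and leaves $\gamma$ unchanged. Theorem 2 gives
$$\gamma_{\rm S}\le\|M'\|_F\le\sqrt n\,\rho(M),\qquad\gamma_{\rm H}\le\tfrac12\|M'\|_*\le\tfrac n2\,\rho(M).$$

For the lower bounds, take unit rates and a path with edge weights $1,\varepsilon,1,\varepsilon,\dots$. It has $m=\lfloor n/2\rfloor$ disjoint edges of weight one, so $\gamma_{\rm H}\ge m$ by Lemma 8. Also $\|M\|_F\ge\sqrt{2m}\ge\sqrt{n-1}$, and Theorem 3 bounds $\gamma_{\rm S}$ from below. As $\varepsilon\to0$, we have $\rho(M)\to1$ and $\frac12\|M\|_*\to m$. This proves both lower bounds and the optimality of the constant $\frac12$. ∎

## G Proof of Theorem 6

Take the processes of Lemma 7 with $r=\mathbf 1$, and slow time by a factor $L$. This gives Hawkes processes with unit rates. Let $\gamma_L$ now denote their exponents for the unscaled weights $A$.

The window $[0,T)$ corresponds to $[0,T/L)$ before slowing. On that window, generate the Hawkes process and a Poisson process with the frozen rates $\lambda(0)$ by thinning the same Poisson random measure. By (4), the expected number of messages on which they differ tends to zero. So the sequence of authors in $[0,T)$ converges in law to that of a Poisson process with random rates $(W_v)$. Inequality (5) and Fatou's lemma give
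$$\liminf_L\gamma_L\ge T^{-1}\,\mathbb E\log P(0,T)_{11},$$
where the right side refers to this mixed Poisson process.

Condition on $W$, and let $uv$ be one of the $m$ edges. Deleting messages can only decrease the entries of $P$. We keep three groups of messages:

- in $[0,\sqrt T)$, messages that follow a fixed path from user $1$ to $u$;
- in $[\sqrt T,T-\sqrt T)$, the complete rounds of the greedy alternating sequence $u,v,u,v,\dots$;
- in $[T-\sqrt T,T)$, messages that follow a fixed path from $u$ to user $1$.

The first and last groups exist with probability tending to one, and they contribute fixed positive factors. By the law of large numbers, the middle group has $(1+o(1))\,T/(W_u^{-1}+W_v^{-1})$ rounds. The $\{u,v\}$ block of $J_vJ_u$ is entrywise at least
$$\begin{pmatrix}1+a^2&a\\a&1\end{pmatrix},$$
whose Perron root is $e^{2\operatorname{arsinh}(a/2)}$. Since $2/(W_u^{-1}+W_v^{-1})\ge\min\{W_u,W_v\}$, letting $T\to\infty$ and using Fatou's lemma gives
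$$\liminf_L\gamma_L\ge\operatorname{arsinh}(a/2)\;\mathbb E\max_{uv}\min\{W_u,W_v\},$$
where the maximum is over the $m$ edges.

For general Hawkes processes, let the two ends of edge $j$ share a variable $G_j$ of shape $k$. By (6), the expectation tends to $m$ as $k\to0$.

For self-exciting processes, make all $2m$ endpoints leaders of shape $k=m^{-1/2}$. Since $\Gamma(k+1)\le1$,
$$\mathbb P(W_u\ge\sqrt m)=\frac k{\Gamma(k+1)}\int_1^\infty y^{k-1}e^{-y}\,dy\ge k\int_1^\infty\frac{e^{-y}}y\,dy\ge\frac k5 .$$
So some edge has both of its values at least $\sqrt m$ with probability at least $1-(1-\frac1{25m})^m\ge\frac1{26}$. The expectation is therefore at least $\sqrt m/26$. ∎
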